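# Approximating Min Sum Set Cover to Second Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *min sum set cover* one orders $n$ sets so as to minimize the total time that their $m$ elements wait to be covered. Feige, Lovász, and Tetali showed that the ratio 4 of the greedy algorithm cannot be replaced by a smaller constant in polynomial time, unless P = NP. We determine how the threshold approaches 4.

Suppose that every set has at most $\Delta$ elements. We prove that the worst-case ratio of the greedy algorithm, over all instances and ways of breaking ties, is exactly the largest eigenvalue of the $\Delta\times\Delta$ matrix $(1/\max(i,j))$. This eigenvalue is $4-16\pi^2/\ln^2\Delta+O(1/\ln^3\Delta)$. For $\Delta\ge2$, breaking ties by a matching lowers the ratio by $\Omega(1/\ln^3\Delta)$. For every sufficiently large fixed $\Delta$, lowering it by more than $O(1/\ln^3\Delta)$ is NP-hard.

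With no restriction on the sets, the greedy algorithm achieves the ratios $4-(16\pi^2-o(1))/\ln^2m$ and $4-(4\pi^2-o(1))/\ln^2n$. Replacing either $16\pi^2$ or $4\pi^2$ by a larger constant is NP-hard.

**Key Words.** Greedy algorithm, Hardy's inequality, NP-hardness, Approximation threshold.

## 1. Introduction.

The approximability of *min sum set cover* (**mssc**) is settled if one asks for a ratio that does not depend on the instance: the threshold is 4 [9]. This value is approached only as the instances grow. We ask what can be achieved for a given set size, number of elements, or number of sets, and whether the greedy algorithm remains optimal on this finer scale. As in [9], we represent sets by vertices and elements by hyperedges.

**Notation.** A hypergraph $H(V,E)$ has $n$ vertices and $m$ nonempty hyperedges. Hyperedges may be repeated, since different elements may lie in the same sets. The *degree* of $H$ is the largest number of hyperedges containing one vertex, that is, the largest set size. We write $x_+=\max(x,0)$ and $\ln_+x=(\ln x)_+$. All norms are 2-norms.

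**Min sum set cover (mssc).** An ordering of $V$ selects one vertex in each of the steps $1,\dots,n$. A hyperedge is covered at the first step that selects one of its vertices. The cost of the ordering is the sum of these cover times, and **opt** is the least possible cost.

**The greedy algorithm.** In every step, select a vertex lying in the largest number of uncovered hyperedges. Ties are broken arbitrarily unless we say otherwise. The resulting cost is denoted by **greedy**.

### 1.1. *Related Work.*

The closest work is that of Feige, Lovász, and Tetali [9]. Their main theorem says that $\mathbf{greedy}\le4\,\mathbf{opt}$, a bound implicit in [3], and that the ratio $4-\varepsilon$ is NP-hard to achieve for every fixed $\varepsilon>0$. Their reduction builds on the bad examples for the greedy algorithm in [4]. It combines copies of a hard regular instance, giving the $i$th copy a weight proportional to $1/i^2$.

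Much of the later work concerns variants of the problem. Bansal, Batra, Farhadi, and Tetali [2] gave tight constants for $\ell_p$ norms of the cover times, and a ratio of $16/9$ for graphs. For the generalization in which a hyperedge may require several of its vertices, the ratio was brought down to 4.642 [2], then to 4.509 [5], and recently to 4 [17]. For graphs of degree $\Delta$, Biniaz et al. [6] obtain a ratio of at most $(\sqrt\Delta+1)/2$ when a minimum vertex cover is available. We know of no earlier result that determines the lower-order term for **mssc** in $\Delta$, $m$ or $n$, either for the greedy algorithm or for the hardness threshold.

For min set cover such questions are classical. The greedy ratio is $1+\frac12+\dots+\frac1\Delta$ in terms of $\Delta$ [11], [12], and $\ln m-\ln\ln m+\Theta(1)$ in terms of $m$ [18]. Finishing with a maximum matching improves the first bound [10]. Trevisan [21], adapting Feige's reduction [8], proved hardness within $\ln\Delta-O(\ln\ln\Delta)$.

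### 1.2. *New Results.*

Let $L$ be the $\Delta\times\Delta$ matrix with entries $L_{ij}=1/\max(i,j)$, and let $\lambda_\Delta$ be its largest eigenvalue. It satisfies

$$\lambda_\Delta\le\frac{4}{1+4\pi^2/(\ln(3\Delta+1)+4)^2},\qquad \lambda_\Delta=4-\frac{16\pi^2}{\ln^2\Delta}+O\!\left(\frac1{\ln^3\Delta}\right).\tag{1}$$

For example, $\lambda_2=(3+\sqrt5)/4$, $\lambda_{100}<2.82$ and $\lambda_{10^6}<3.61$. This eigenvalue is known in analysis as the best constant in a finite form of Hardy's inequality. The expansion in (1) is due to Wilf [22], with the error term sharpened by Štampach [19]. What is new here is its role in **mssc**.

**THEOREM 1.** *There are absolute constants $c,C>0$ such that the following hold for* **mssc** *on hypergraphs of degree at most $\Delta$.*

1. *For every $\Delta\ge1$, the greedy algorithm has ratio at most $\lambda_\Delta$. If ties are broken adversarially, no smaller bound holds, even on simple bipartite graphs.*
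2. *For every $\Delta\ge2$, a polynomial time rule for breaking ties gives a ratio of at most $\lambda_\Delta-c/\ln^3\Delta$.*
3. *For every sufficiently large fixed $\Delta$, achieving the ratio $\lambda_\Delta-C/\ln^3\Delta$ is NP-hard.*

Thus, if P $\ne$ NP, the largest improvement over $\lambda_\Delta$ that is possible in polynomial time has order exactly $1/\ln^3\Delta$. For unrestricted hypergraphs we obtain the following sharpening of both parts of the main theorem of [9].

**THEOREM 2.**

1. *The ratio of the greedy algorithm is at most*
$$\lambda_m=4-\frac{16\pi^2-o(1)}{\ln^2m},\qquad\text{and also at most}\qquad\frac4{1+\pi^2/(\ln n+8)^2}=4-\frac{4\pi^2-o(1)}{\ln^2n}.$$
2. *For every $\varepsilon>0$, it is NP-hard to achieve the ratio $4-(16\pi^2+\varepsilon)/\ln^2m$ for all sufficiently large $m$. It is also NP-hard to achieve the ratio $4-(4\pi^2+\varepsilon)/\ln^2n$ for all sufficiently large $n$.*

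The hardness results concern hypergraphs with no restriction on the size of hyperedges. We do not determine the best values of $c$ and $C$.

Section 2 compares **greedy** and **opt** through two quadratic forms. Section 3 estimates the ratio of these forms, and includes a proof of (1). Section 4 analyzes the rule for breaking ties. Section 5 proves the hardness results. There we keep the plan of [9], but take the weights of the copies from an eigenfunction and let the accuracy of a copy depend on its weight.

## 2. The Greedy Algorithm.

In this section we prove part 1 of Theorem 1. For $x\in\mathbb R^\Delta$ and $j\ge1$ put $X_j=x_1+\dots+x_{\min(j,\Delta)}$. Since $1/i=\sum_{j\ge i}1/(j(j+1))$, we have

$$x^TLx=\sum_{j\ge1}\frac{X_j^2}{j(j+1)}=\sum_{j<\Delta}\frac{X_j^2}{j(j+1)}+\frac{X_\Delta^2}{\Delta}.\tag{2}$$

Let $H$ have degree at most $\Delta$. The *gain* of a step is the number of hyperedges first covered in it. Fix an optimal ordering, with gains $g_1,\dots,g_n$, and define $b\in\mathbb R^\Delta$ by $b_j=|\{s:g_s\ge j\}|$. The partial sums of $b$ are $B_j=\sum_s\min(g_s,j)$.

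**PROPOSITION 3.** $\mathbf{opt}\ge\frac12(m+\|b\|^2)$.

**PROOF.** We have $\mathbf{opt}=\sum_ss\,g_s=\sum_j\sum_{s:g_s\ge j}s\ge\sum_jb_j(b_j+1)/2$, and $\sum_jb_j=m$. □

Now fix a run of the greedy algorithm. Let $E_j$ be the set of uncovered hyperedges at the first moment when no vertex lies in more than $j$ uncovered hyperedges. Put $R_j=|E_j|$, so that $R_0=0$ and $R_j=m$ for $j\ge\Delta$.

**PROPOSITION 4.** *For every $j$ we have $R_j\le B_j$. Moreover,*

$$\mathbf{greedy}=\frac12\Bigl(m+\sum_{j\ge1}\frac{R_j^2}{j(j+1)}\Bigr).\tag{3}$$

**PROOF.** Step $s$ of the optimal ordering is the first to cover at most $\min(g_s,j)$ members of $E_j$. Summing over $s$ gives $R_j\le B_j$.

The cost of an ordering is the sum, over all steps, of the number of hyperedges uncovered before that step. For the greedy steps of gain $j$ these numbers are $R_j,R_j-j,\dots,R_{j-1}+j$. Their sum is

$$\frac{R_j^2-R_{j-1}^2}{2j}+\frac{R_j-R_{j-1}}2.$$

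Summing over $1\le j\le\Delta$ gives (3). □

Since $\lambda_\Delta\ge L_{11}=1$, the two propositions and (2) give

$$\mathbf{greedy}\le\tfrac12(m+b^TLb)\le\tfrac12(m+\lambda_\Delta\|b\|^2)\le\lambda_\Delta\,\mathbf{opt}.\tag{4}$$

For the lower bound we use graphs of the kind found in [11] and [4], with a degree sequence taken from an eigenvector.

**PROPOSITION 5.** *For every $\Delta$ there are simple bipartite graphs of degree at most $\Delta$, and greedy runs on them, for which $\mathbf{greedy}/\mathbf{opt}$ is arbitrarily close to $\lambda_\Delta$.*

**PROOF.** Let $x$ be a positive eigenvector of $L$ for $\lambda_\Delta$. Its entries are nonincreasing, because each row of $L$ dominates the next. For a large $K$ put $b_j=\Delta!\,\lceil Kx_j\rceil$.

The graph has left vertices $1,\dots,b_1$. For each $1\le j\le\Delta$, split $\{1,\dots,b_j\}$ into blocks of size $j$. For each block create a right vertex of *level* $j$, adjacent to the members of the block. A left vertex has at most one neighbor on each level.

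Once the levels above $j$ have been selected, all remaining degrees are at most $j$, and each unselected vertex of level $j$ has degree $j$. So the greedy algorithm may select the right vertices in order of decreasing level. Then $R_j=b_1+\dots+b_j$ for $j\le\Delta$, and the cost is $\frac12(m+b^TLb)$. Selecting the left vertices in their natural order costs $\frac12(m+\|b\|^2)$. As $K\to\infty$, the ratio of these costs tends to $\lambda_\Delta$. □

**SUBMODULAR COVER.** The ratio 4 is known to extend to monotone submodular functions [20], and so does (4). Let $f$ be such a function on $V$, with integer values, $f(\emptyset)=0$ and $f(\{v\})\le\Delta$. Define gains as increments of $f$, and let $m=f(V)$. Let $G$ be the first greedy prefix at which all marginal values are at most $j$, and put $R_j=f(V)-f(G)$. If the vertices are added to $G$ in the optimal order, the $s$th contributes at most $\min(g_s,j)$ by submodularity. Hence $R_j\le B_j$, and the rest of the proof is unchanged.

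## 3. Finite Hardy Inequalities.

We first recall the continuous counterpart of $L$. Its eigenfunction will be used again in Section 5.

Let $\kappa(u)=e^{-|u|/2}$. For $\ell>0$ let $\omega>0$ be the solution of $\omega\ell+2\arctan2\omega=\pi$. Define

$$\mu(\ell)=\frac4{1+4\omega^2},\qquad\xi(u)=\cos\bigl(\omega(u-\ell/2)\bigr)=\sin(\omega u+\arctan2\omega)\quad(0\le u\le\ell),$$

and let $\xi=0$ outside $[0,\ell]$. From $0<\arctan2\omega\le2\omega$ we get $\pi/(\ell+4)\le\omega<\pi/\ell$. Hence

$$\mu(\ell)\le\frac4{1+4\pi^2/(\ell+4)^2},\qquad\mu(\ell)=4-\frac{16\pi^2}{\ell^2}+O(\ell^{-3})\quad(\ell\to\infty).\tag{5}$$

We also have

$$0<\xi(u)\le\omega(u+2)\ \text{ on }[0,\ell],\qquad\|\xi\|^2=\frac\ell2+\frac{\sin\omega\ell}{2\omega}\ge\frac\ell2.\tag{6}$$

**LEMMA 6.** *On $[0,\ell]$, the convolution $\kappa*\xi$ equals $\mu(\ell)\xi$. For every $x_0>0$, the number $\mu(\ell)$ is the maximum of*

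$$\iint\frac{f(x)f(y)}{\max(x,y)}\,dx\,dy$$

*over functions $f$ of norm 1 supported on $[x_0,x_0e^\ell]$.*

**PROOF.** Both $\kappa*\xi$ and $\mu(\ell)\xi$ solve $\psi/4-\psi''=\xi$ on $[0,\ell]$, with $\psi'(0)=\psi(0)/2$ and $\psi'(\ell)=-\psi(\ell)/2$. Their difference is a combination of $e^{u/2}$ and $e^{-u/2}$, and the boundary conditions force it to vanish.

Substitute $x=x_0e^u$ and $\psi(u)=\sqrt x\,f(x)$. This preserves the norm and turns the double integral into $\langle\psi,\kappa*\psi\rangle$. Integrating the inequality

$$2\psi(u)\psi(v)\le\psi(u)^2\frac{\xi(v)}{\xi(u)}+\psi(v)^2\frac{\xi(u)}{\xi(v)}$$

against $\kappa(u-v)$ gives $\langle\psi,\kappa*\psi\rangle\le\mu(\ell)\|\psi\|^2$. Equality holds for $\psi=\xi$. □

**LEMMA 7.** $\mu(\ln(\Delta+1))\le\lambda_\Delta\le\mu(\ln(3\Delta+1))$.

**PROOF.** Let $f\ge0$ be the maximizer of Lemma 6 on $[1,\Delta+1]$, and put $z_j=\int_j^{j+1}f$. Then $\|z\|\le1$, and $z^TLz$ is at least the double integral. This proves the lower bound.

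For the upper bound let $z$ be the positive unit eigenvector of $L$, and let $f=z_j$ on $I_j=[j-\frac23,j+\frac13)$. For independent uniform $x\in I_i$ and $y\in I_j$, the mean of $\max(x,y)$ is at most $\max(i,j)$, also when $i=j$. By convexity, the mean of $1/\max(x,y)$ is at least $L_{ij}$. Now apply Lemma 6 on $[\frac13,\Delta+\frac13]$. □

Lemma 7 and (5) prove (1). As the degree is at most $m$, the first bound in part 1 of Theorem 2 follows from (4). The number of vertices restricts the entries of $b$, rather than its length, so the second bound needs a different inequality.

**LEMMA 8.** *If $n\ge b_1\ge\dots\ge b_\Delta\ge0$ are integers, then*

$$b^TLb\le\frac{4}{1+\pi^2/(\ln n+8)^2}\,\|b\|^2.$$

**PROOF.** Put $\nu=\pi/(2(\ln n+8))$ and $\beta=\frac14+\nu^2$. We must show that $\beta\,b^TLb\le\|b\|^2$. Assume $b\ne0$, and let $r$ be the last index with $b_r>0$.

Define $b(x)=b_{\lceil x\rceil}$ on $(0,r]$ and $b(x)=0$ beyond. Let $B(x)=\int_0^xb$ and $A(x)=B(x)/x$. Since $B$ is nondecreasing, (2) gives $b^TLb\le\int_0^\infty A^2$. On $(0,r]$ we have $1\le A\le n$.

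The function

$$p\longmapsto\int_{-1/8}^p\frac{1-2z}{2(z^2+\nu^2)}\,dz$$

increases on $[-\frac18,\frac18]$ from 0 to

$$\frac1\nu\arctan\frac1{8\nu}\ \ge\ \frac\pi{2\nu}-8=\ln n.$$

So its inverse $p(v)$ is defined for $0\le v\le\ln n$. It satisfies $|p|\le\frac18$ and $(1-2p)p'=2(p^2+\nu^2)$.

Put $h=\frac12+p-p^2-\nu^2$. Then $2h+h'=1+2p$. Also $h\ge\frac{23}{64}-\nu^2\ge\beta$, because $\nu\le\pi/16$.

Let $G(x)=xA(x)^2h(\ln A(x))$ on $(0,r]$. Using $xA'=b-A$, and evaluating $p$ and $h$ at $\ln A$, we find $G'=A^2h+A(b-A)(1+2p)$ at all noninteger $x$. Therefore

$$b^2-\beta A^2-G'=\bigl(b-(p+\tfrac12)A\bigr)^2\ge0.$$

The function $G$ is continuous and tends to 0 at 0. Integration gives

$$\|b\|^2-\beta\int_0^rA^2\ \ge\ G(r)\ \ge\ \beta\,\frac{B(r)^2}r=\beta\int_r^\infty A^2,$$

which proves the lemma. □

Using Lemma 8 in the middle step of (4) completes the proof of part 1 of Theorem 2.

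## 4. Breaking Ties by a Matching.

We use the rule proposed for min set cover by Goldschmidt, Hochbaum, and Yu [10].

1. Run the greedy algorithm until no vertex lies in more than two uncovered hyperedges. The uncovered hyperedges now form the set $E_2$.
2. Form a multigraph with node set $E_2$. Every vertex of $H$ that lies in two members of $E_2$ serves as a link between them.
3. Select the vertices of $H$ that make up a maximum matching of this multigraph, and then continue greedily.

Every vertex of the matching has gain 2 when it is selected. So this is a run of the greedy algorithm, and Proposition 4 applies. Let $\Delta\ge2$, and let $L'$ be obtained from $L$ by subtracting $\frac13$ from the entry $L_{22}$.

**PROPOSITION 9.** *With this rule, $\mathbf{greedy}\le\frac12(m+b^TL'b)$.*

**PROOF.** The optimal ordering has $b_1$ steps of positive gain, and each is the first to cover at most two members of $E_2$. So at least $R_2-b_1$ of these steps are the first to cover exactly two members, and their vertices form a matching.

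Our matching is at least as large. Once it is selected, no vertex lies in two uncovered hyperedges. Hence $R_1\le R_2-2(R_2-b_1)$, that is, $R_1+R_2\le2b_1$.

The nonnegative numbers $\delta_j=B_j-R_j$ thus satisfy $\delta_1+\delta_2\ge b_2$. As $B_1\ge b_2$ and $B_2\ge2b_2$,

$$\frac{B_1^2-R_1^2}2+\frac{B_2^2-R_2^2}6\ \ge\ \frac{\delta_1B_1}2+\frac{\delta_2B_2}6\ \ge\ \frac{b_2^2}3.$$

The claim follows from (2) and (3). □

Let $\lambda'$ be the largest eigenvalue of $L'$, so that $1\le\lambda'\le\lambda_\Delta\le4$. As in (4), the rule has ratio at most $\lambda'$. The next lemma therefore proves part 2 of Theorem 1.

**LEMMA 10.** *There is an absolute constant $c>0$ with $\lambda'\le\lambda_\Delta-c/\ln^3\Delta$ for all $\Delta\ge2$.*

**PROOF.** The entries of $L'$ are positive, so it has a positive unit eigenvector $x$ for $\lambda'$. Then $\lambda'=x^TLx-x_2^2/3\le\lambda_\Delta-x_2^2/3$. It remains to show that $x_2^2=\Omega(1/\ln^3\Delta)$.

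Every row of $L$ is at most twice its second row. Hence $\lambda'x_j\le2(Lx)_2=2(\lambda'+\frac13)x_2$, which gives $x_j\le3x_2$ and $X_j\le3jx_2$.

For $3\le j<\Delta$, subtracting rows $j$ and $j+1$ of the eigenvalue equation gives

$$x_{j+1}-x_j=-\frac{X_j}{\lambda'j(j+1)}\le-\frac{X_j}{4j(j+1)}.$$

Put $W_j=\sqrt j\,X_{j+1}-\sqrt{j+1}\,X_j$. For $3\le j<\Delta$,

$$W_j-W_{j-1}=\sqrt j\,(x_{j+1}-x_j)+X_j\bigl(2\sqrt j-\sqrt{j+1}-\sqrt{j-1}\bigr).$$

The last parenthesis equals $\frac14j^{-3/2}+O(j^{-7/2})$. The leading terms cancel, leaving

$$W_j-W_{j-1}\le O(X_jj^{-5/2})=O(x_2j^{-3/2}).$$

Since $W_1$ and $W_2$ are $O(x_2)$, we get $W_j\le O(x_2)$ for all $j<\Delta$. Now

$$\frac{X_{j+1}}{\sqrt{j+1}}-\frac{X_j}{\sqrt j}=\frac{W_j}{\sqrt{j(j+1)}}\le O(x_2/j),$$

so $X_j=O(x_2\sqrt j\,\ln\Delta)$ for $j\le\Delta$. By (2), $1\le\lambda'\le x^TLx=O(x_2^2\ln^3\Delta)$. □

## 5. Hardness of Approximation.

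Throughout this section $\Phi$ is a 3CNF formula of size $N$. We first construct instances with a gap close to 2, as in Theorem 12 of [9], but with control of the degree and the error. We then combine them.

### 5.1. *The Basic Instances.*

A *$(t,d,\varepsilon)$-core* for $\Phi$ is a hypergraph with $td$ hyperedges, degree at most $d$, and the following properties.

- If $\Phi$ is satisfiable, some $t$ vertices cover all hyperedges.
- Otherwise, for every $s$, any $s$ vertices leave at least $td(e^{-s/t}-\varepsilon)$ hyperedges uncovered.

Repeating each hyperedge $r$ times gives a $(t,rd,\varepsilon)$-core. Taking $r$ disjoint copies gives an $(rt,d,\varepsilon)$-core, by convexity of $e^{-x}$.

**LEMMA 11.** *Each of the following can be constructed by a polynomial time algorithm, which may instead stop with the correct answer that $\Phi$ is unsatisfiable.*

1. *For any fixed $0<\varepsilon\le\frac12$, a $(t,d,\varepsilon)$-core with $d\le\exp(c_0\ln^{3/2}(1/\varepsilon))$, where $c_0$ is an absolute constant.*
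2. *A $(t,d,(\ln N)^{-9})$-core.*

The reduction follows the scheme of [14], [8] and [15]. Using it with small sets goes back to [21].

A *label cover* instance is a bipartite multigraph with sides $P,Q$, alphabets $\Sigma_P,\Sigma_Q$, and a partial map $\chi_e:\Sigma_P\to\Sigma_Q$ on each edge. A labeling satisfies $e=(p,q)$ if $\chi_e$ maps the label of $p$ to the label of $q$. The *value* of the instance is the largest fraction of edges that a labeling satisfies. The instance is *regular* if the degrees are constant on each side. We use three known results.

**(A)** ([1], [16]; see Section 2 of [8].) For every fixed $0<\delta\le\frac12$, one can map $\Phi$ in polynomial time to a regular instance whose degrees and alphabet sizes are $(1/\delta)^{O(1)}$. Its value is 1 if $\Phi$ is satisfiable, and at most $\delta$ otherwise.

**(B)** (Corollary 1.4 of [7].) For every constant $a$, one can map $\Phi$ in polynomial time to an instance with alphabets of polynomial size. Its value is 1 if $\Phi$ is satisfiable, and at most $(\ln N)^{-a}$ otherwise.

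**(C)** ([13].) Given $D$, $r$ and $0<\zeta<\frac12$, one can construct a multiset $\Omega$ of points of $\{1,\dots,D\}^r$ of size $(Dr)^{O(1)}\exp(O(\ln^{3/2}(1/\zeta)))$, in time polynomial in this bound. For every product set, the fraction of $\Omega$ lying in it is within $\zeta$ of its density.

The instance in (B) may be assumed regular, for the following standard reason. If it has $M_0$ weighted edges, first replace an edge of relative weight $w$ by $\lfloor wM_0^2\rfloor$ parallel edges. This at most doubles the value. So suppose that there are $M\ge N$ unweighted edges, repeating edges if necessary.

Replace each vertex $v$ by $\deg v$ copies. For each edge $(p,q)$, join all copies of $p$ to all copies of $q$, using the same map and the weight $M^3/(\deg p\deg q)$. All weighted degrees are now $M^3$. The value is unchanged, as one sees by choosing a random copy of each vertex. By integrality of flows, the weights can be rounded up or down to integer multiplicities that preserve all degrees. At most $M^3$ weights are rounded and their total is $M^4$. So the value grows by at most $1/M$, and a value of 1 is preserved. Increasing $a$ absorbs these losses.

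**PROOF OF LEMMA 11.** Let $\varepsilon$ be the desired error, and put $\delta=\varepsilon^3/16$. From (A) for part 1, or (B) for part 2, take a regular instance whose value is 1 or at most $\delta$. Let its degrees be $D_P$ on $P$ and $D$ on $Q$.

Take $\Omega$ in $\{1,\dots,D\}^{\Sigma_Q}$ from (C), with $\zeta=\varepsilon/2$. Replace each of its points by its $D$ shifts by multiples of $(1,\dots,1)$ modulo $D$. This keeps the property in (C) and makes every coordinate exactly uniform.

Number the edges at each $q\in Q$ from 1 to $D$. Let edge $i$ have endpoint $p_{q,i}\in P$ and map $\chi_{q,i}$. The vertices of our hypergraph are the pairs $(p,\alpha)\in P\times\Sigma_P$, and its hyperedges are indexed by $(q,z)\in Q\times\Omega$. Hyperedge $(q,z)$ consists of all pairs $(p_{q,i},\alpha)$ for which $\sigma=\chi_{q,i}(\alpha)$ is defined and $z_\sigma=i$.

Put $t=|P|$ and $d=D_P|\Omega|/D$. There are $td$ hyperedges, and the degree is at most $d$. In part 1, $d$ obeys the stated bound.

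Suppose that labels $\alpha_p,\sigma_q$ satisfy all edges. Then the $t$ vertices $(p,\alpha_p)$ cover every hyperedge $(q,z)$, as one sees by taking $i=z_{\sigma_q}$. In particular, if some hyperedge is empty then $\Phi$ is unsatisfiable, and the algorithm stops.

Now suppose that the value is at most $\delta$, and select $s=xt$ vertices. We may assume $x\le1/\varepsilon$, since otherwise $e^{-x}\le\varepsilon$. Let $\Lambda(p)$ be the set of labels $\alpha$ for which $(p,\alpha)$ is selected. Define

$$I_{q,\sigma}=\{i:\sigma\in\chi_{q,i}(\Lambda(p_{q,i}))\},\qquad\rho_{q,\sigma}=\frac{|I_{q,\sigma}|}D,\qquad x_q=\sum_\sigma\rho_{q,\sigma},\qquad\rho_q=\max_\sigma\rho_{q,\sigma}.$$

By regularity, $\mathbb E_q\,x_q\le x$.

Hyperedge $(q,z)$ is uncovered exactly when $z_\sigma\notin I_{q,\sigma}$ for all $\sigma$. For a given $q$, the uncovered fraction is therefore at least $\prod_\sigma(1-\rho_{q,\sigma})-\varepsilon/2$. We claim that

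$$\prod_\sigma(1-\rho_{q,\sigma})\ge e^{-x_q}-2\rho_q.\tag{7}$$

This is trivial if $\rho_q>\frac12$. Otherwise we use $1-u\ge e^{-u(1+2u)}$ for $0\le u\le\frac12$. The product is then at least $e^{-x_q(1+2\rho_q)}\ge e^{-x_q}(1-2\rho_qx_q)$, which implies (7).

Label each $q$ by a $\sigma_q$ attaining $\rho_q$. Label each $p$ by a random member of $\Lambda(p)$, or arbitrarily if this set is empty. Call $e=(p,q)$ *good* if $\sigma_q\in\chi_e(\Lambda(p))$. The fraction of good edges is $\mathbb E_q\,\rho_q$, and a good edge is satisfied with probability at least $1/|\Lambda(p)|$. By the Cauchy–Schwarz inequality, with $0/0$ read as 0,

$$(\mathbb E_q\,\rho_q)^2\le\mathbb E_e\Bigl[\frac{\mathbf 1[e\text{ is good}]}{|\Lambda(p)|}\Bigr]\cdot\mathbb E_e|\Lambda(p)|\le\delta x\le\frac{\varepsilon^2}{16}.$$

Averaging (7) over $q$ and using convexity, we find that the uncovered fraction of all hyperedges is at least $e^{-x}-\varepsilon/2-\varepsilon/2$. □

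### 5.2. *Combining the Instances.*

Lemma 11 gives small error only at the price of large degree, so we allow a larger error in the copies of small degree. For $y\ge1$ let

$$\eta(y)=\min\Bigl\{1,\Bigl(\frac{C_0}{1+\ln y}\Bigr)^8\Bigr\}.$$

We fix the constant $C_0\ge2$ so large that

$$\eta(y)<1\quad\text{implies}\quad\max\bigl\{2,\ \exp\bigl(c_0\ln^{3/2}(2/\eta(y))\bigr)\bigr\}\le y\,\eta(y)/2.\tag{8}$$

This is possible because $\eta(y)<1$ implies both $\ln y>C_0-1$ and $2/\eta(y)\le(1+\ln y)^8$.

Given an integer $t$ and a scale $w>0$, a *piece of rate $y$* is a hypergraph of degree at most $wy$ with the following properties.

- If $\Phi$ is satisfiable, it can be covered by at most $t$ vertices.
- Otherwise, any $s$ vertices leave at least $twy(e^{-s/t}-\eta(y))$ hyperedges uncovered.

If $\eta(y)=1$, the second property is automatic and the empty hypergraph is a piece. Also, a $(t,d,\varepsilon)$-core is a piece of rate $y$ whenever

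$$\varepsilon\le\eta(y)/2\qquad\text{and}\qquad(1-\eta(y)/2)\,wy\le d\le wy,\tag{9}$$

since $(1-\eta/2)(e^{-x}-\eta/2)_+\ge e^{-x}-\eta$ for $x\ge0$.

**LEMMA 12.** *For every sufficiently large $Y=e^\ell$ there are rates $Y\ge y_1\ge\dots\ge y_k\ge1$, with $k=O(\ell^2\sqrt Y)$ and $\sum_iy_i=O(\ell^3Y)$, for which the following holds. Let $H$ be a disjoint union of pieces of rates $y_1,\dots,y_k$, with common parameters $t\ge\ell^3$ and $w$. Put*

$$Z=\Bigl(1+\frac1t\Bigr)\frac{wt^2}2\sum_{i=1}^k(2i-1)y_i.$$

*If $\Phi$ is satisfiable, then $\mathbf{opt}\le Z$. Otherwise $\mathbf{opt}\ge(\mu(\ell)-O(\ell^{-3}))Z$. All implied constants are absolute.*

**PROOF.** *The rates.* Take $\omega$, $\mu=\mu(\ell)$ and $\xi$ from Section 3, and define the density $a(y)=y^{-3/2}\xi(\ln y)$ on $[1,Y]$. Its total mass is $(\kappa*\xi)(0)=\mu\xi(0)=\Theta(1/\ell)$.

Choose an integer $k$ between $\ell^2\sqrt Y$ and $2\ell^2\sqrt Y$. Choose $K$ so that $Ka$ has total mass $k$; then $K=\Theta(\ell^3\sqrt Y)$. Define $Y=y_0>y_1>\dots>y_k=1$ by requiring that $Ka$ have mass 1 on each interval $[y_i,y_{i-1}]$. Every nonnegative nondecreasing function $g$ on $[1,Y]$ then satisfies

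$$K\int g\,a-g(Y)\ \le\ \sum_{i=1}^kg(y_i)\ \le\ K\int g\,a.\tag{10}$$

In particular $\sum_iy_i\le2K\sqrt Y=O(\ell^3Y)$.

*The satisfiable case.* Cover the pieces in order. Piece $i$ needs no steps later than $(i-1)t+1,\dots,it$, and each of its vertices has gain at most $wy_i$. The cost is at most $\sum_iwy_i((2i-1)t^2+t)/2\le Z$.

For later use we bound $Z$. For $\theta>0$ let $J(\theta)=|\{i\ge1:y_i>\theta\}|$ and $F(\theta)=\int_\theta^\infty a$. Then $\sum_i(2i-1)y_i=\sum_{i,i'}\min(y_i,y_{i'})=\|J\|^2$, and $J\le KF$ by (10). Thus

$$Z\le\Bigl(1+\frac1t\Bigr)\frac{wt^2}2K^2\|F\|^2.\tag{11}$$

*The unsatisfiable case.* Define

$$\tau(y,\theta)=\min\Bigl\{\ln_+\frac y\theta,\ \ln\frac1{\eta(y)}\Bigr\}=\ln_+\frac y\theta-\ln_+\frac{y\eta(y)}\theta,\qquad T(\theta)=\sum_{i=1}^k\tau(y_i,\theta).$$

The set $\{\theta>0:\tau(y,\theta)>v\}$ has measure $ye^{-v}$ for $0\le v<\ln(1/\eta(y))$, and is empty for larger $v$. Hence, for $x\ge0$,

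$$y\bigl(e^{-x}-\eta(y)\bigr)_+=\int_0^\infty(\tau(y,\theta)-x)_+\,d\theta.$$

Suppose that the first $s$ steps of an ordering select $s_i$ vertices from piece $i$. The number of uncovered hyperedges is then at least

$$tw\int_0^\infty\sum_i\bigl(\tau(y_i,\theta)-s_i/t\bigr)_+\,d\theta\ \ge\ tw\int_0^\infty\bigl(T(\theta)-s/t\bigr)_+\,d\theta.$$

The right side is nonincreasing in $s$, so its sum over the integers $s\ge0$ is at least its integral. We obtain

$$\mathbf{opt}\ge\frac{wt^2}2\|T\|^2.\tag{12}$$

Now let

$$S(\theta)=\int a(y)\ln_+\frac y\theta\,dy,\qquad\Gamma(\theta)=\int a(y)\ln_+\frac{y\eta(y)}\theta\,dy.$$

Since $\tau$ is nondecreasing in $y$, (10) gives $0\le K(S-\Gamma)\le T+\ln_+(Y/\theta)$. The function $\ln_+(Y/\theta)$ has norm $\sqrt{2Y}=O(K\ell^{-3})$. Therefore

$$\|T\|\ge K\bigl(\|S-\Gamma\|-O(\ell^{-3})\bigr).\tag{13}$$

*The main term.* Let $\kappa_2=\kappa*\kappa$, so that $\kappa_2(u)=(2+|u|)e^{-|u|/2}$. Direct computation gives, for all $y,y'>0$,

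$$\min(y,y')=\sqrt{yy'}\;\kappa\Bigl(\ln\frac y{y'}\Bigr),\qquad\int_0^\infty\ln_+\frac y\theta\,\ln_+\frac{y'}\theta\,d\theta=\sqrt{yy'}\;\kappa_2\Bigl(\ln\frac y{y'}\Bigr).\tag{14}$$

Under the substitution $y=e^u$ we have $\sqrt y\,a(y)\,dy=\xi(u)\,du$. So (14), Lemma 6 and (6) yield

$$\|F\|^2=\langle\xi,\kappa*\xi\rangle=\mu\|\xi\|^2=\Omega(\ell),\qquad\|S\|^2=\|\kappa*\xi\|^2\ge\mu^2\|\xi\|^2=\mu\|F\|^2.\tag{15}$$

*The error term.* Put $z(u)=u+\ln\eta(e^u)$, and note that $z(u)\le u$. By (14),

$$\langle S,\Gamma\rangle=\int_0^\ell\!\!\int_0^\ell\xi(u)\,\xi(v)\sqrt{\eta(e^u)}\;\kappa_2(v-z(u))\,dv\,du.$$

By (6), $\xi(v)\le\omega(u+2+|v-z(u)|)$. As $\kappa_2$ decays exponentially, $\int\xi(v)\kappa_2(v-z(u))\,dv=O(\omega(u+2))$. Applying (6) to $\xi(u)$ as well, we get

$$\langle S,\Gamma\rangle=O(\omega^2)\int_0^\infty\frac{(u+2)^2}{(1+u)^4}\,du=O(\ell^{-2}).$$

In other words, the inaccurate pieces do little harm because $\xi$ is small where they occur. Together with (15), this gives

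$$\|S-\Gamma\|^2\ge\|S\|^2-2\langle S,\Gamma\rangle\ge\bigl(\mu-O(\ell^{-3})\bigr)\|F\|^2.$$

By (13), $\|T\|^2\ge(\mu-O(\ell^{-3}))K^2\|F\|^2$. The lemma now follows from (11), (12) and $t\ge\ell^3$. □

### 5.3. *The Two Reductions.*

**PROOF OF THEOREM 1, PART 3.** Apply Lemma 12 with $Y=\Delta$ and $w=1$. The rates and their number are constants that depend only on $\Delta$.

If $\eta(y_i)=1$, let piece $i$ be empty. Otherwise take a core with error $\eta(y_i)/2$ from part 1 of Lemma 11. By (8), its parameter $d$ is at most $y_i\eta(y_i)/2$. Repeat each hyperedge $\lfloor y_i/d\rfloor$ times, so that (9) holds.

These cores may have different values of $t$. By taking disjoint copies we give all of them the same value, namely $\lceil\ell^3\rceil$ times the product of the original values. This takes polynomial time, as the number of cores is constant.

The union of the pieces has degree at most $\Delta$. By Lemma 12, (5) and (1), the gap between the satisfiable and the unsatisfiable case is at least

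$$\mu(\ln\Delta)-O(1/\ln^3\Delta)=\lambda_\Delta-O(1/\ln^3\Delta).$$

An algorithm with a smaller ratio would decide whether $\Phi$ is satisfiable. □

**PROOF OF THEOREM 2, PART 2.** Take the $(t,d,(\ln N)^{-9})$-core from part 2 of Lemma 11. By taking copies, assume that $t\ge N$. The core has at most $N^{c_1}$ vertices and hyperedges, for an absolute constant $c_1$.

Apply Lemma 12 with $w=d$ and $Y=N^\gamma$, where $\gamma$ is a constant chosen below. For large $N$ we have $t\ge\ell^3$, and $(\ln N)^{-9}\le\eta(y)/2$ for all $1\le y\le Y$.

Let piece $i$ be a copy of the core with each hyperedge repeated $r_i$ times, where $r_i$ is any positive integer in $[y_i-2,y_i]$. This is a piece of rate $y_i$: immediately if $\eta(y_i)=1$, and by (8) and (9) otherwise.

The density $a$ has an elementary antiderivative and is at least $1/\mathrm{poly}(Y)$ on $[1,Y]$. So $\omega$, the rates and $Z$ can be computed by bisection to any inverse polynomial accuracy, and the reduction takes polynomial time.

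For large $N$, the resulting hypergraph has

$$N\le m\le N^{c_1}\sum_iy_i\le N^{\gamma+c_1+1},\qquad N\le n\le N^{c_1}k\le N^{\gamma/2+c_1+1}.$$

Since $\ell=\gamma\ln N$, we can choose $\gamma$ in terms of $\varepsilon$ so that

$$\min\Bigl\{\frac{16\pi^2+\varepsilon}{\ln^2m},\ \frac{4\pi^2+\varepsilon}{\ln^2n}\Bigr\}\ge\frac{16\pi^2+\varepsilon/2}{\ell^2}.$$

By Lemma 12 and (5), the gap is at least $4-16\pi^2/\ell^2-O(\ell^{-3})$. For large $N$ this exceeds both ratios in the theorem by $\Omega(\varepsilon/\ell^2)$. An algorithm achieving either ratio would therefore decide whether $\Phi$ is satisfiable. □
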